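# Continuous Multipliers with Few Nonzero Terms for Semialgebraic Systems of Infinite Convex Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Farkas-Minkowski system has a finitely supported optimal multiplier for every linear objective that is bounded on its solution set. We ask whether this multiplier can be chosen continuously in the objective, and how many nonzero terms it then needs. The systems considered are continuous families of differentiable convex inequalities in $\mathbb R^n$, with a compact metric index set, a Slater point and a bounded solution set. We prove that measure-valued multipliers can be chosen continuously if and only if their supports can be chosen lower semicontinuously. If this holds and the data are semialgebraic, there is a continuous choice with at most $2n-1$ nonzero terms, and with at most $n$ when the whole multiplier map is lower semicontinuous. On the other hand, some convex quadratic systems admit continuous choices but need at least $n+\lfloor n/4\rfloor$ terms. Without semialgebraicity, continuous choices may exist although none is finitely supported.

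## 1 Introduction

Let
$$\sigma:=\{f_t(x)\le 0,\ t\in T\}\tag{1.1}$$
be a system of inequalities in $\mathbb R^n$, with solution set $A$. Our standing assumption is

$$(H):\quad\begin{cases}T\text{ is a compact metric space and }(t,x)\mapsto f_t(x)\text{ is continuous,}\\ \text{each }f_t:\mathbb R^n\to\mathbb R\text{ is convex and differentiable,}\\ A\text{ is bounded, and some }x_0\text{ satisfies }f_t(x_0)<0\text{ for all }t\in T.\end{cases}$$

We call $\sigma$ *semialgebraic* if $T$ is a semialgebraic subset of a Euclidean space and $(t,x)\mapsto f_t(x)$ is a semialgebraic function. Examples are finite polynomial systems and linear matrix inequalities, the latter indexed by a sphere.

To a convex objective $f$ correspond the problems
$$(P)\quad \inf_{x\in A}f(x),\qquad\qquad (D)\quad\sup_{\lambda\in\mathbb R_+^{(T)}}\ \inf_{x\in\mathbb R^n}\Big\{f(x)+\sum_{t\in T}\lambda_tf_t(x)\Big\},$$
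where $\mathbb R_+^{(T)}$ is the cone of nonnegative functions on $T$ with finite support. Goberna, Jeyakumar and López [7, Theorem 4.1] treat $f$ as a parameter. They show that the Farkas-Minkowski property amounts to *uniform strong duality*: for every linear $f$ bounded below on $A$, problem $(D)$ is solvable and has the value of $(P)$. Systems satisfying $(H)$ have this property, and Carathéodory's theorem gives a dual solution with at most $n$ nonzero terms.

That statement concerns one objective at a time. We ask whether the dual solutions can be made to *vary continuously with the objective while keeping few nonzero terms*.

The indices in use must be allowed to move, so we regard $\mathbb R_+^{(T)}$ as a subset of $M_+(T)$, the finite nonnegative Borel measures with the weak* topology. For $v\in\mathbb R^n$, the set of multipliers of the objective $-\langle v,\cdot\rangle$ is
$$\Lambda(v):=\Big\{\mu\in M_+(T)\ \Big|\ \inf_{x\in\mathbb R^n}\Big(-\langle v,x\rangle+\int f_t(x)\,d\mu(t)\Big)=-\max_{x\in A}\langle v,x\rangle\Big\}.$$
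Its finitely supported members are the solutions of $(D)$.

Our first aim is to characterize the systems satisfying $(H)$ for which $\Lambda$ has a continuous selection. The second, and main one, is to show that for semialgebraic systems such a selection can be replaced by one with at most $2n-1$ atoms, whatever the degree of the data and the dimension of $T$. If $\Lambda$ is also lower semicontinuous, the optimal bound $n$ holds. Otherwise $n+\lfloor n/4\rfloor$ atoms may be needed. We do not determine the exact worst case between this number and $2n-1$.

For finite linear systems, a continuous selection with $n$ terms comes from the triangulations of Walkup and Wets [17]; see also Kalman [9]. For compact convex sets, openness of the barycenter map was studied by Vesterstrøm [16], O'Brien [11] and Papadopoulou [12]. Combined with Michael's theorem [10], it yields continuous representing measures, but with no control of their supports. The closest earlier question is that of continuous selection in Minkowski's theorem, studied by Fuglede [6]. For a single moment problem, bounds on the number of atoms are classical; see [19] and the recent work [8]. We know of no earlier linear bound, valid in every dimension, for continuous selections beyond the polyhedral case.

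Section 2 reduces the question to one about barycenters. Section 3 gives the criterion for continuous multipliers. Section 4 proves the upper bounds and a continuous version of Carathéodory's theorem for semialgebraic sets. Section 5 proves the lower bound.

## 2 Preliminaries

We write $\operatorname{ri}$, $\operatorname{cl}$ and $\operatorname{co}$ for relative interior, closure and convex hull. For a set-valued map $\Gamma$, the set $\operatorname{Liminf}_{y'\to y}\Gamma(y')$ consists of the points whose distance to $\Gamma(y_k)$ tends to zero for every sequence $y_k\to y$, constant sequences included. The map is *lower semicontinuous* (lsc) at $y$ if this set contains $\Gamma(y)$. The support of a weak* continuous family of nonnegative measures is lsc.

For a compact metric space $S$, the set $\mathcal P(S)$ of probability measures is compact, and it is metrized by the Wasserstein distance $W$ of order one. If a subset of $\mathcal P(S)$ is defined by $k$ continuous linear equations or inequalities, its extreme points have at most $k+1$ atoms [19].

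We use the following standard facts on semialgebraic sets [2, 5]: quantifier elimination, $C^1$ cell decomposition, the fiber formula for dimension, and semialgebraic choice of representatives for an equivalence relation. A semialgebraic function tending to $+\infty$ as $r\downarrow0$ exceeds $r^{-\kappa}$ for small $r$, for some rational $\kappa>0$. We also need generic continuity (see [4]):

**(G)** If $\Gamma$ is a compact-valued semialgebraic map on a nonempty compact semialgebraic set $Z$, there is a closed semialgebraic $Z'\subset Z$, with $\dim Z'<\dim Z$, such that on $Z\setminus Z'$ the map $\Gamma$ is lsc and has relatively closed graph.

Indeed, Hardt's triviality theorem makes the graph a product over each member of a finite semialgebraic partition of $Z$. One takes for $Z'$ the union of their boundaries relative to $Z$.

A *barycentric triple* $(S,a,Y)$ consists of a compact metric space $S$, a continuous map $a:S\to\mathbb R^n$, and a nonempty compact set $Y$ which is a union of faces of $\operatorname{co}a(S)$. We put
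$$[E]:=\operatorname{co}a(E),\qquad b(\nu):=\int a\,d\nu,\qquad\Phi(y):=\{\nu\in\mathcal P(S)\mid b(\nu)=y\}\quad(y\in Y).$$
A separation argument gives
$$b(\nu)\in\operatorname{ri}[\operatorname{supp}\nu].\tag{2.1}$$

Under $(H)$, the gradient $\nabla f_t(x)$ is jointly continuous [13, Theorem 25.7]. Let $\bar x$ be any maximizer of $\langle v,\cdot\rangle$ on $A$, and let $T(\bar x):=\{t\mid f_t(\bar x)=0\}$. Evaluating the Lagrangian at $\bar x$ shows that
$$\mu\in\Lambda(v)\iff\operatorname{supp}\mu\subset T(\bar x)\ \text{ and }\ v=\int\nabla f_t(\bar x)\,d\mu(t).\tag{2.2}$$
Evaluating it at $x_0$ bounds $\mu(T)$ by a constant times $|v|$. Thus $\Lambda$ is positively homogeneous and locally bounded, and it has closed graph.

**Lemma 2.1** *Suppose that $\sigma$ satisfies $(H)$, and translate so that $x_0=0$. Let $Y$ be the boundary of the polar set $A^\circ$. There are a barycentric triple $(S,a,Y)$, semialgebraic if $\sigma$ is, and a homeomorphism $(v,\nu)\mapsto(v,\mu)$ from the graph of $\Phi$ onto the graph of $\Lambda|_Y$ which preserves the cardinality of supports. Selections of $\Lambda|_Y$ with lsc support give selections of $\Phi$ with lsc support.*

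**Proof.** Define
$$S:=\{(t,\nabla f_t(x),\langle\nabla f_t(x),x\rangle)\mid x\in A,\ t\in T(x)\},\qquad a(t,g,\beta):=g/\beta .$$
The set $S$ is compact, and $\langle g,\cdot\rangle-\beta\le f_t$ for $(t,g,\beta)\in S$. Hence $\beta>0$ and $a(S)\subset A^\circ$. Every boundary point of $A$ has an active index, so $a(S)^\circ=A$. Since $A$ is bounded, $0$ is interior to $[S]$, and $[S]=A^\circ$.

Let $v\in Y$, and let $\bar x$ be any maximizer for $v$, so that $\langle v,\bar x\rangle=1$. Every $\nu\in\Phi(v)$ is carried by
$$S(\bar x):=\{\tau\in S\mid\langle a(\tau),\bar x\rangle=1\}.$$
For $(t,g,\beta)\in S(\bar x)$, the affine minorant $\langle g,\cdot\rangle-\beta$ of $f_t$ vanishes at $\bar x$. Therefore $f_t(\bar x)=0$, $g=\nabla f_t(\bar x)$ and $\beta=\langle g,\bar x\rangle$. So the projection $S(\bar x)\to T(\bar x)$ is a homeomorphism.

Let $\mu$ be the image of $\beta^{-1}\nu$ under the projection $S\to T$. By (2.2), $\nu\mapsto\mu$ is a bijection of $\Phi(v)$ onto $\Lambda(v)$, and it preserves the cardinality of supports. The resulting bijection of graphs is continuous on a compact set, so it is a homeomorphism.

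Finally, suppose that $\operatorname{supp}\mu(\cdot)$ is lsc. Let $v_k\to v$, and let $\tau\in\operatorname{supp}\nu(v)$ lie above $t$. Choose $t_k\in\operatorname{supp}\mu(v_k)$ tending to $t$, and let $\tau_k\in\operatorname{supp}\nu(v_k)$ lie above $t_k$. Along any subsequence on which maximizers for $v_k$ converge, their limit $\bar x$ is a maximizer for $v$. There $\tau_k$ tends to the unique point of $S(\bar x)$ above $t$, which is $\tau$. Hence $\tau_k\to\tau$. $\square$

A continuous selection of $\Lambda|_Y$ extends to $\mathbb R^n$ by homogeneity. It therefore suffices to study $\Phi$.

## 3 Characterizing the systems with continuous multipliers

Fix a barycentric triple $(S,a,Y)$.

**Definition 3.1** *A carrier is an lsc map $\Gamma$ from $Y$ to the closed subsets of $S$ such that $y\in\operatorname{ri}[\Gamma(y)]$ for all $y\in Y$.*

Since $Y$ is a union of faces, every carrier satisfies $[\Gamma(y)]\subset Y$.

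**Lemma 3.1** *If there is a carrier, there is a largest one, $\Gamma$, and the map*
$$\Psi(y):=\{\nu\in\Phi(y)\mid\operatorname{supp}\nu\subset\Gamma(y)\}$$
*is lsc, with nonempty compact convex values.*

**Proof.** For nonempty $E\subset S$, we have $y\in\operatorname{ri}[E]$ if and only if each point of $E$ has positive weight in some finite convex representation of $y$ on $E$. Also $\operatorname{ri}[\operatorname{cl}E]=\operatorname{ri}[E]$. Hence the pointwise closure $\Gamma$ of the union of all carriers is a carrier.

We claim that
$$z\in[\Gamma(y)]\ \Longrightarrow\ \Gamma(z)\subset\Gamma(y).\tag{3.1}$$
The map $\Gamma'(y):=\operatorname{cl}\bigcup_{z\in[\Gamma(y)]}\Gamma(z)$ contains $\Gamma$. It is lsc, because convex hulls, compositions and closures preserve this property. Given $z\in[\Gamma(y)]$, write $y=\delta z+(1-\delta)z'$ with $0<\delta\le1$ and $z'\in[\Gamma(y)]$. This shows that each point of $\Gamma(z)$ has positive weight in a representation of $y$ on the above union. So $\Gamma'$ is a carrier, and maximality gives (3.1).

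Only the lower semicontinuity of $\Psi$ remains to be proved. Fix $\nu\in\Psi(y)$. We prove the following by induction on $j$: if $y_k\to y$ and $\dim[\Gamma(y_k)]\le j$ for all $k$, then along a subsequence there are $\nu_k\in\Psi(y_k)$ tending to $\nu$.

As $\Gamma$ is lsc, there are $\eta_k\in\mathcal P(\Gamma(y_k))$ tending to $\nu$. Their barycenters $u_k$ tend to $y$. If $u_k=y_k$ infinitely often we are done, and this covers $j=0$.

Otherwise, prolong the segment from $u_k$ through $y_k$ to a relative boundary point $z_k$ of $[\Gamma(y_k)]$:
$$y_k=\alpha_ku_k+(1-\alpha_k)z_k,\qquad0<\alpha_k<1.$$
By (3.1), $\Gamma(z_k)\subset\Gamma(y_k)$. Since $z_k\in\operatorname{ri}[\Gamma(z_k)]$, it follows that $\dim[\Gamma(z_k)]\le j-1$.

We may assume that $\alpha_k\to\alpha$. If $\alpha=1$, take any $\zeta_k\in\Psi(z_k)$. If $\alpha<1$, then $z_k\to y$, and the induction hypothesis gives $\zeta_k\in\Psi(z_k)$ tending to $\nu$ along a subsequence. In both cases $\nu_k:=\alpha_k\eta_k+(1-\alpha_k)\zeta_k$ belongs to $\Psi(y_k)$ and tends to $\nu$. $\square$

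For semialgebraic data the largest carrier is found in finitely many steps. We apply to supports the idea of the derived mappings of Brown [3]. For closed $E\subset S$, let
$$E^y:=\{\tau\in E\mid y=\delta a(\tau)+(1-\delta)z\ \text{ for some }\delta\in(0,1],\ z\in[E]\}.$$
If $y\in[E]$, this is the part of $E$ lying over the smallest face of $[E]$ that contains $y$. It is then closed, and $y\in\operatorname{ri}[E^y]$. If $y\notin[E]$, it is empty. Put
$$\Gamma_0(y):=S^y,\qquad\Gamma_{j+1}(y):=\Big(\operatorname{Liminf}_{y'\to y}\Gamma_j(y')\Big)^y.\tag{3.2}$$

**Lemma 3.2** *Suppose that the triple is semialgebraic and $\dim Y\le d$. A carrier exists if and only if $\Gamma_d$ has nonempty values. In that case $\Gamma_d$ is the largest carrier, and it is semialgebraic.*

**Proof.** Each $\Gamma_j$ is semialgebraic, by Carathéodory's theorem and quantifier elimination. By induction, each $\Gamma_j$ contains every carrier. It suffices to show that $\Gamma_d$ is lsc.

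We show that $\Gamma_j$ is lsc outside a closed semialgebraic set $Z_j$ with $\dim Z_j<d-j$. For $j=0$ this follows from (G). Suppose that it holds for $j$. Then $\Gamma_{j+1}=\Gamma_j$ on the open set $Y\setminus Z_j$.

By (G), the restriction of $\Gamma_{j+1}$ to $Z_j$ is lsc outside a closed semialgebraic subset $Z_{j+1}$, empty or of smaller dimension. At a point of $Z_j$, lower semicontinuity along sequences in $Y\setminus Z_j$ holds by (3.2). So $\Gamma_{j+1}$ is lsc outside $Z_{j+1}$. Finally, $Z_d=\emptyset$. $\square$

**Theorem 3.1** *Suppose that $\sigma$ satisfies $(H)$. The following are equivalent:*

(i) *$\Lambda$ has a continuous selection.*

(ii) *$\Lambda$ has a selection $\mu$, not assumed continuous, such that $v\mapsto\operatorname{supp}\mu(v)$ is lsc.*

*If $\sigma$ is semialgebraic, they are also equivalent to:*

(iii) *For the triple of Lemma 2.1, the map $\Gamma_{n-1}$ has nonempty values.*

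**Proof.** [(i) $\Rightarrow$ (ii)] A continuous selection has lsc support.

[(ii) $\Rightarrow$ (i)] By Lemma 2.1 and (2.1), a carrier exists. The set $\mathcal P(S)$ embeds affinely and homeomorphically in $\ell_2$. Michael's theorem [10] provides a continuous selection for any lsc map from a metric space to the nonempty closed convex subsets of a Banach space. Apply it to the map $\Psi$ of Lemma 3.1, and return to $\Lambda$ by Lemma 2.1.

Thus (i) and (ii) are both equivalent to the existence of a carrier, and Lemma 3.2 gives the last assertion. $\square$

**Example 3.1** These conditions can fail for a finite semialgebraic system. With $s_+:=\max\{s,0\}$, consider
$$x_1^2+(x_1)_+^2-x_2\le0,\qquad x_1^2+(-x_1)_+^2-x_2\le0,\qquad x_2-1\le0 .$$
For small $s\ne0$, the only multiplier of $v=(s,-1)$ is $(1,0,0)$ if $s>0$ and $(0,1,0)$ if $s<0$.

## 4 Bounding the number of nonzero multipliers

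In the next three lemmas the triple $(S,a,Y)$ is semialgebraic, with $S\subset\mathbb R^p$. We shall select a measure by minimizing a generic linear function of its moments, plus a small quadratic term. The first lemma bounds the number of ties. Its estimate for a fixed parameter is a semialgebraic form of the bound of Anderson and Klee [1] on the singular points of a convex function.

Given an integer $q\ge0$, let $\psi:\mathbb R^p\to\mathbb R^N$ list all monomials of degree at most $2q+1$. By interpolation, the values of $\psi$ at $2q+2$ or fewer distinct points are linearly independent.

**Lemma 4.1** *Let $\Omega$ be a semialgebraic set with $\dim\Omega\le q$. Let $(E_\omega)_{\omega\in\Omega}$ be a semialgebraic family of nonempty compact subsets of $S$, and let $g_\omega:E_\omega\to\mathbb R$ be a semialgebraic family of continuous functions. There is a nonempty open set $U\subset\mathbb R^N$ such that, for all $\gamma\in U$ and $\omega\in\Omega$, the function $g_\omega+\langle\gamma,\psi\rangle$ has at most $q+1$ minimizers on $E_\omega$.*

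**Proof.** Fix $\omega$. Let $V(\gamma)$ be the minimum value, and let $B_\omega$ be the set of $\gamma$ with at least $q+2$ minimizers. Decompose $B_\omega$ into $C^1$ cells on which $V$ is $C^1$.

If $\tau$ is a minimizer for $\gamma$, the nonnegative function
$$\gamma'\mapsto g_\omega(\tau)+\langle\gamma',\psi(\tau)\rangle-V(\gamma')$$
vanishes at $\gamma$. So $\psi(\tau)$ agrees with the differential of $V$ on the tangent space of the cell at $\gamma$. From $q+2$ minimizers we obtain $q+1$ linearly independent differences orthogonal to that space. Hence $\dim B_\omega\le N-q-1$.

The semialgebraic set $\bigcup_\omega B_\omega$ therefore has dimension less than $N$, and so has its closure. Let $U$ be the complement of this closure. $\square$

The map $\Psi$ need not have closed graph, so minimizers over $\Psi(y)$ could converge to a measure outside the limiting set. The following penalty prevents this.

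**Lemma 4.2** *Suppose that a carrier exists, and let $\Gamma$ and $\Psi$ be as in Lemma 3.1. There is a function $\pi:Y\times S\to[0,+\infty]$, finite exactly on the graph of $\Gamma$ and semialgebraic there, such that:*

(a) *$\pi$ is lower semicontinuous, and each $\pi(y,\cdot)$ is continuous on $\Gamma(y)$.*

(b) *If $y_k\to y$ and $\nu\in\Psi(y)$, there are $\nu_k\in\Psi(y_k)$ with $\nu_k\to\nu$ and*
$$\limsup_k\int\pi(y_k,\cdot)\,d\nu_k\le\int\pi(y,\cdot)\,d\nu.$$

**Proof.** By Lemma 3.2, $\Gamma$ is semialgebraic. We construct $\pi$ over every nonempty compact semialgebraic $Z\subset Y$, with (a) and (b) relative to $Z$, by induction on $\dim Z$.

Take $Z'\subset Z$ from (G). If $Z'=\emptyset$, let $\pi$ be $0$ on the graph of $\Gamma$ and $+\infty$ elsewhere. This covers $\dim Z=0$. Otherwise, assume that $\pi$ is given over $Z'$.

*A modulus.* For $R\ge0$ and $r>0$, let $D(R,r)$ be the supremum of the distances $W(\eta,\Psi(y))$ over
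$$z\in Z',\quad y\in Z,\quad|y-z|\le r,\quad\eta\in\Psi(z),\quad\int\pi(z,\cdot)\,d\eta\le R,$$
with $\sup\emptyset=0$. It is nondecreasing in $R$.

For fixed $R$, we have $D(R,r)\to0$ as $r\downarrow0$. Indeed, take admissible $z_k,y_k,\eta_k$ with $|y_k-z_k|\to0$, and pass to limits $z_k\to z$ and $\eta_k\to\eta$. By (a), $\int\pi(z,\cdot)\,d\eta\le R$, so $\eta\in\Psi(z)$. Since $\Psi$ is lsc, $W(\eta_k,\Psi(y_k))\to0$.

Moreover, $D$ is semialgebraic. For fixed $y$ and $z$, the convex continuous function $W(\cdot,\Psi(y))$ attains its maximum at an extreme admissible $\eta$, which has at most $n+2$ atoms. For such an $\eta$, the distance $W(\eta,\Psi(y))$ is the minimum of a linear cost over the probability measures on $\operatorname{supp}\eta\times\Gamma(y)$ satisfying at most $2n+2$ linear equations. It is attained with at most $2n+3$ atoms. Thus $D$ is defined by a first-order formula in finitely many real variables.

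Consequently $\sup\{R\ge0\mid R^2(r+D(R,r))\le1\}$ is a finite semialgebraic function of $r$, tending to $+\infty$ as $r\downarrow0$. It exceeds $r^{-\kappa}$ for small $r$, for some rational $\kappa>0$. Then $r+D(r^{-\kappa},r)\le r^{2\kappa}$ for small $r$, whence
$$\lim_{r\downarrow0}r^{-\kappa}\big(r+D(R,r)\big)=0\quad\text{for every }R.\tag{4.1}$$

*The extension.* For $y\in Z\setminus Z'$ and $\tau\in S$, put $r(y):=\operatorname{dist}(y,Z')$ and
$$\hat\pi(y,\tau):=\min_{z\in Z',\ \tau'\in S}\Big\{\pi(z,\tau')+r(y)^{-\kappa}\big(|y-z|+|\tau-\tau'|\big)\Big\}.\tag{4.2}$$
This function is finite, continuous and semialgebraic. Set $\pi(y,\tau):=\hat\pi(y,\tau)$ if $\tau\in\Gamma(y)$, and $\pi(y,\tau):=+\infty$ otherwise. At points of $Z\setminus Z'$, properties (a) and (b) follow from (G) and the lower semicontinuity of $\Psi$. It remains to consider sequences $y_k\in Z\setminus Z'$ tending to $y\in Z'$.

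For (a), let $\tau_k\to\tau$ with $\pi(y_k,\tau_k)$ bounded. The minimizers $(z_k,\tau_k')$ in (4.2) then tend to $(y,\tau)$, and
$$\liminf_k\pi(y_k,\tau_k)\ge\liminf_k\pi(z_k,\tau'_k)\ge\pi(y,\tau).$$

For (b), let $z_k\in Z'$ be nearest to $y_k$, and put $r_k:=r(y_k)$. Apply (b) over $Z'$ to $z_k\to y$ and $\nu$. This gives $\eta_k\in\Psi(z_k)$ tending to $\nu$, with penalties bounded by some $R$. Choose $\nu_k\in\Psi(y_k)$ with $W(\nu_k,\eta_k)\le D(R,r_k)$. Then $\nu_k\to\nu$.

The function $\hat\pi(y_k,\cdot)$ is $r_k^{-\kappa}$-Lipschitz and is at most $\pi(z_k,\cdot)+r_k^{1-\kappa}$. Hence
$$\int\pi(y_k,\cdot)\,d\nu_k\le\int\pi(z_k,\cdot)\,d\eta_k+r_k^{-\kappa}\big(r_k+D(R,r_k)\big),$$
and (4.1) completes the proof. $\square$

**Lemma 4.3** *Let $\dim Y\le d$.*

(i) *If a carrier exists, $\Phi$ has a continuous selection with at most $2d+1$ atoms at each point.*

(ii) *If $\Phi$ is lsc, it has a continuous selection with at most $d+1$ atoms at each point.*

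**Proof.** (i) Take $\Gamma$, $\Psi$ and $\pi$ from Lemma 4.2. Let $L_y$ be the linear space parallel to the affine hull of $[\Gamma(y)]$. Its dimension is at most $d$, since $[\Gamma(y)]\subset Y$. Apply Lemma 4.1 with $q=2d$ and
$$\Omega:=\{(y,\ell)\mid y\in Y,\ \ell\in L_y\},\qquad E_{(y,\ell)}:=\Gamma(y),\qquad g_{(y,\ell)}:=\pi(y,\cdot)-\langle\ell,a(\cdot)\rangle .$$
Write $m(\nu):=\int\psi\,d\nu$. Fix $c\in U$ and $\varepsilon>0$ such that $c+\varepsilon m(\nu)\in U$ for all $\nu\in\mathcal P(S)$. Define
$$J(y,\nu):=\int\pi(y,\cdot)\,d\nu+\langle c,m(\nu)\rangle+\frac\varepsilon2|m(\nu)|^2 .$$

Let $\nu$ minimize $J(y,\cdot)$ on the compact convex set $\Psi(y)$. Put $\gamma:=c+\varepsilon m(\nu)$ and $h:=\pi(y,\cdot)+\langle\gamma,\psi\rangle$. Differentiating along segments, we see that $\nu$ also minimizes $\eta\mapsto\int h\,d\eta$ on $\Psi(y)$.

The function
$$G(z):=\min\Big\{\int h\,d\eta\ \Big|\ \eta\in\mathcal P(\Gamma(y)),\ b(\eta)=z\Big\}$$
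is finite and convex on $[\Gamma(y)]$. It has a subgradient $\ell\in L_y$ at the relative interior point $y$. Therefore
$$h(\tau)\ge G(y)+\langle\ell,a(\tau)-y\rangle\quad\text{for all }\tau\in\Gamma(y).$$
Both sides have the same integral with respect to $\nu$, so equality holds on $\operatorname{supp}\nu$. Thus $\operatorname{supp}\nu$ consists of minimizers of $g_{(y,\ell)}+\langle\gamma,\psi\rangle$. As $\gamma\in U$, it has at most $q+1$ points.

Two minimizers of $J(y,\cdot)$ have the same moment vector, by strict convexity. Their supports together have at most $2q+2$ points, so they coincide. Denote the unique minimizer by $\xi(y)$.

Let $y_k\to y$, and suppose that $\xi(y_k)\to\nu$ along a subsequence. Lemma 4.2(a), followed by Lemma 4.2(b) applied to $\xi(y)$, gives
$$J(y,\nu)\le\liminf_kJ(y_k,\xi(y_k))\le J(y,\xi(y))<+\infty.$$
Hence $\nu\in\Psi(y)$ and $\nu=\xi(y)$. So $\xi$ is continuous.

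(ii) Now take $\Gamma(y):=S^y$, $\Psi:=\Phi$ and $\pi:=0$. The set $F(y):=[S^y]$ is the smallest face of $[S]$ containing $y$. The data $E_{(y,\ell)}$ and $g_{(y,\ell)}$ depend on $y$ only through $F(y)$. We may therefore restrict $y$, in the definition of $\Omega$, to a semialgebraic set $Y_0$ of representatives for the relation $F(y)=F(y')$.

By the fiber formula, the restricted $\Omega$ has the same dimension as
$$\{(y,z)\mid y\in Y_0,\ z\in\operatorname{ri}F(y)\}.$$
The relative interiors of these faces partition $Y$, so this set projects bijectively onto $Y$. Hence Lemma 4.1 applies with $q=d$.

The argument in (i) now gives a unique minimizer $\xi(y)$, with at most $d+1$ atoms. It is continuous because $J$ is continuous and $\Phi$ is lsc with compact graph. $\square$

Let $\mathcal F$ be the set of differentiable convex functions on $\mathbb R^n$, with the topology of uniform convergence on compact sets.

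**Theorem 4.1** *Suppose that $\sigma$ is semialgebraic and satisfies $(H)$. The following are equivalent:*

(i) *$\Lambda$ has a selection with lsc support.*

(ii) *$\Lambda$ has a continuous selection with at most $2n-1$ atoms at each point.*

(iii) *There is a continuous map $\lambda:\mathcal F\to\mathbb R_+^{(T)}$ such that each $\lambda(f)$ has at most $2n-1$ nonzero terms and*
$$\min_{x\in A}f(x)=\inf_{x\in\mathbb R^n}\Big\{f(x)+\sum_{t\in T}\lambda_t(f)f_t(x)\Big\}.$$

*If $\Lambda$ is lsc, then (ii) and (iii) hold with $n$ in place of $2n-1$.*

**Proof.** [(i) $\Rightarrow$ (ii)] By Lemma 2.1 and (2.1), a carrier exists. Apply Lemma 4.3(i) with $d=n-1$, and return to $\Lambda$ by Lemma 2.1.

[(ii) $\Rightarrow$ (iii)] Let $\mu$ be the selection. For $f\in\mathcal F$, put $v(f):=-\nabla f(x)$, where $x$ minimizes $f$ on $A$. If $x'$ is another minimizer, $f$ is constant on $[x,x']$, so $\nabla f(x)$ is a subgradient at $x'$. Hence $v(f)$ is well defined.

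If $f_k\to f$, minimizers of $f_k$ on $A$ accumulate only at minimizers of $f$, and the gradients converge locally uniformly [13, Theorem 25.7]. So $v(\cdot)$ is continuous.

Put $\lambda(f):=\mu(v(f))$. Since $x$ maximizes $\langle v(f),\cdot\rangle$ on $A$, (2.2) shows that the Lagrangian has zero gradient at $x$ and takes the value $f(x)$ there.

[(iii) $\Rightarrow$ (i)] Restrict $\lambda$ to linear objectives.

For the last assertion, use Lemma 4.3(ii) in the first implication. $\square$

The bound $n$ cannot be lowered, as the $2n$ inequalities defining a cube show. Taking $Y=[S]$ in Lemma 4.3 gives a continuous form of Carathéodory's theorem.

**Corollary 4.1** *Let $S\subset\mathbb R^d$ be nonempty, compact and semialgebraic. If the barycenter map $\mathcal P(S)\to\operatorname{co}S$ has a continuous right inverse, it has one whose values have at most $2d+1$ atoms. If the barycenter map is open, it has a continuous right inverse whose values have at most $d+1$ atoms.*

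The next example shows that a restriction on the index set is needed in Theorem 4.1. It repeats the tangent inequalities of a ball over a densely branched index set, in the manner of Wermer's construction [18].

**Example 4.1** Let $(z_k)$ be dense in the open unit disc of $\mathbb C$. For $u$ in the unit sphere $\mathbb S^2\subset\mathbb R^3$, put $\zeta(u):=u_1+iu_2$. With the product topology, let
$$T:=\{(u,(w_k))\in\mathbb S^2\times\mathbb C^{\mathbb N}\mid w_k^2=\zeta(u)-z_k\text{ for all }k\},\qquad f_{(u,w)}(x):=\langle u,x\rangle-1.$$
Then $(H)$ holds. For $u\in\mathbb S^2$, the set $\Lambda(u)$ consists of all probability measures on the fiber of $T$ over $u$. These fibers vary continuously, so $\Lambda$ is lsc. Choosing the signs of the square roots independently and uniformly gives a continuous selection.

Suppose that a continuous selection $\mu$ had finite supports. The sets $\{u\in\mathbb S^2\mid\#\operatorname{supp}\mu(u)\le j\}$ are closed, so one of them has nonempty interior by Baire's theorem. Choose a point of this interior at which the number of atoms is largest. Nearby this number is constant and the atoms move continuously, because the support is lsc.

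One such atom gives continuous square roots of all the functions $\zeta-z_k$ on a common open subset of $\mathbb S^2$. That subset contains a point off the equator at which $\zeta=z_k$ for some $k$. There $\zeta$ is a local homeomorphism, and no continuous square root exists. This is a contradiction.

## 5 Systems that need more than $n$ multipliers

We now show that continuity can force more terms than any single objective needs. The construction uses the twisted triangulation of the boundary of a prism that underlies Schönhardt's polyhedron [14]. Curvature of the constraints forces the multipliers to follow this triangulation.

**Theorem 5.1** *For every $n\ge4$ there is a finite system of convex polynomial inequalities of degree at most two in $\mathbb R^n$, satisfying $(H)$, with the following properties:*

(i) *$\Lambda$ has a continuous selection.*

(ii) *Every continuous selection of $\Lambda$ has at least $n+\lfloor n/4\rfloor$ nonzero terms at some objective.*

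**Proof.** *A system in $\mathbb R^4$.* Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors with sum zero, indexed modulo $3$. For $w\in\mathbb R^3$, put $\ell_i(w):=\langle e_i,(w_1,w_2)\rangle$ and
$$g_i^-(w):=\ell_i(w)-w_3,\qquad g_i^+(w):=\ell_i(w)+w_3+\ell_{i+1}(w)^2.$$
For small $\delta>0$, consider the seven inequalities
$$g_i^\pm(w)-z\le0\quad(i=1,2,3),\qquad z-\delta\le0.\tag{5.1}$$
Their solutions satisfy $|(w,z)|=O(\delta)$, and $(0,\delta/2)$ is a Slater point. So $(H)$ holds.

The vectors $p_i^\pm:=\nabla g_i^\pm(0)=(e_i,\pm1)$ are the vertices of a prism $\Pi$, which has $0$ in its interior. Let $\Sigma$ be the triangulation of its boundary obtained by cutting the three rectangular faces along the diagonals $[p_i^-,p_{i+1}^+]$.

We claim that, for all small $w\neq0$, the functions attaining $\max_{i,\pm}g_i^\pm(w)$ correspond to the vertices of a simplex of $\Sigma$. Otherwise, take $w^k\to0$ with a fixed offending set of maximizers and with $w^k/|w^k|\to\omega$. The corresponding vertices lie on the proper face of $\Pi$ exposed by $\omega$. As they do not form a simplex of $\Sigma$, they include $p_i^+$ and $p_{i+1}^-$ for some $i$. This forces
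$$\omega_3=0,\qquad\ell_i(\omega)=\ell_{i+1}(\omega)=r>0,\qquad\ell_{i+2}(\omega)=-2r.$$
Now evaluate the identity
$$g_i^-+g_{i+1}^+-g_i^+-g_{i+1}^-=\ell_{i+2}^2-\ell_{i+1}^2$$
at $w^k$. The left side is nonpositive, whereas the right side is $(3r^2+o(1))|w^k|^2$. This proves the claim.

The vertices of each simplex of $\Sigma$ are linearly independent. Hence, for small $\delta$, the active gradients of (5.1) are linearly independent at every solution other than the origin. Fix such a $\delta$, small enough that the claim also applies to all solutions with $w\ne0$.

*A continuous selection for (5.1).* The normal cone at the origin is $K:=\mathbb R_+(\Pi\times\{-1\})$. For $v\notin K$, (2.2) shows that the multiplier $\lambda(v)$ is unique. It is continuous on the complement of $K$, since $\Lambda$ is locally bounded with closed graph.

For $y$ on the boundary of $\Pi$, let $s(y)\in\mathbb R^6_+$ be its barycentric coordinates in $\Sigma$. Extend $s$ to $\Pi$ by
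$$s(\rho y):=\rho s(y)+(1-\rho)(1/6,\dots,1/6),\qquad 0\le\rho\le1.$$
On $K$, define $\lambda(r(y,-1)):=(rs(y),0)$. This is a continuous selection there.

Suppose that $v_k\notin K$ and $v_k\to v\in K$. Every cluster point of $\lambda(v_k)$ lies in $\Lambda(v)$, so its seventh coordinate vanishes. By the claim, its other coordinates are supported on a simplex of $\Sigma$. It therefore equals $\lambda(v)$. Thus $\lambda$ is continuous on $\mathbb R^4$.

*Forced values.* For small $r>0$, take $w=(-2re_{i+2},-2r^2)$ and $z=r+2r^2$. This point solves (5.1), and $g_i^-(w)=g_{i+1}^+(w)=z$. Let $v_r$ be the half-sum of the gradients of these two constraints. By linear independence, its only multiplier gives weight $1/2$ to each of them. As $r\downarrow0$,
$$v_r\to(m_i,-1),\qquad m_i:=\tfrac12(p_i^-+p_{i+1}^+).$$
So every continuous selection satisfies
$$\lambda_i^-=\lambda_{i+1}^+=\tfrac12,\ \text{ all other terms being zero, at }(m_i,-1).\tag{5.2}$$

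*Multipliers with four terms.* Let $\Delta:=\operatorname{co}\{m_1,m_2,m_3\}$, let $y\in\operatorname{ri}\Delta$, and let $\lambda\in\Lambda(y,-1)$. The numbers $\beta_i:=\lambda_i^++\lambda_i^-$ are the barycentric coordinates of $(y_1,y_2)$ with respect to $e_1,e_2,e_3$, so $0<\beta_i<1/2$.

Put $\theta_i:=\lambda_i^+/\beta_i\in[0,1]$. Since $y_3=0$, we have $\sum_i\beta_i\theta_i=1/2$. Hence no two of the $\theta_i$ are both $0$ or both $1$. The number of nonzero terms of $\lambda$ is $3+\#\{i\mid0<\theta_i<1\}$. Consequently,
$$\#\operatorname{supp}\lambda\le4\ \Longrightarrow\ \theta_1,\theta_2,\theta_3\text{ are pairwise distinct}.\tag{5.3}$$

*The product system.* Write $n=4k+l$ with $0\le l\le3$. Take $k$ copies of (5.1) in separate blocks of variables, and restrict each of the remaining $l$ variables to $[-1,1]$. The multiplier sets of this system are products, so (i) holds.

Fix any continuous selection for the product system. Consider the objectives whose $j$-th block is $(y^j,-1)$, with $\mathbf y=(y^1,\dots,y^k)\in\Delta^k$, and whose last $l$ coordinates equal $1$. Let $\lambda^j(\mathbf y)$ be the $j$-th block of the selected multiplier.

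Perturbing one block at a time shows that $\lambda^j(\mathbf y)$ satisfies (5.2) whenever $y^j=m_i$. By uniform continuity, there are $m_i'\in\operatorname{ri}\Delta$ so close to $m_i$ that, for all $j$ and all $\mathbf y\in\Delta^k$,
$$y^j=m_i'\ \Longrightarrow\ \theta_i<\theta_{i+1}\ \text{ for }\lambda^j(\mathbf y).\tag{5.4}$$

Let $\Delta':=\operatorname{co}\{m'_1,m'_2,m'_3\}$. Let $C$ be the compact set of multipliers of (5.1) which have at most four nonzero terms and correspond to objectives in $\Delta'\times\{-1\}$. By (5.3), the ordering of the $\theta_i$ is locally constant on $C$, and there is always an $i\in\{1,2,3\}$ with $\theta_i>\theta_{i+1}$. Put $R(\lambda):=m_i'$ for the least such $i$. This map is continuous on $C$. By Tietze's theorem [15], followed by projection onto $\Delta'$, it extends to a continuous map $R:\mathbb R^7\to\Delta'$.

Brouwer's theorem gives $\mathbf y\in(\Delta')^k$ with $y^j=R(\lambda^j(\mathbf y))$ for every $j$. If some $\lambda^j(\mathbf y)$ belonged to $C$, we would have $y^j=m_i'$ and $\theta_i>\theta_{i+1}$ for some $i$, contrary to (5.4). So each of the $k$ blocks has at least five nonzero terms at this objective. Each remaining variable contributes one more, and the total is at least $5k+l=n+\lfloor n/4\rfloor$. $\square$
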